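# Bregman ADMM with Arbitrary Strongly Convex Kernels for Nonseparable Nonconvex Problems, with a Sharp Penalty Region in the Separable Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Bregman alternating direction method of multipliers (ADMM) with two penalties $\beta_1,\beta_2$ for minimizing $f(x)+g(y)+H(x,y)$ subject to $Ax+y=b$, where $A$ has full column rank. The existing convergence theorem needs a semiconvex $f$, a fixed kernel with Lipschitz gradient, and a prescribed ratio $\beta_1/\beta_2$. We remove all three requirements. The function $f$ need only be proper and lower semicontinuous. The kernels need only be differentiable and uniformly strongly convex, and they may change at every iteration.

Suppose that $\nabla_y(g+H)$ is Lipschitz and that the objective, restricted to the constraint, is level-bounded and has the Kurdyka–Łojasiewicz property. We give conditions on the penalties under which the iterates converge to a critical point. For $H=0$ our condition is also necessary for convergence on the whole problem class, except possibly on its boundary when the kernel gradient is not Lipschitz. With coupling, we find the sharp threshold for $\beta_1$ when $\beta_2$ is large, and the sharp threshold for $\beta_2$ in the limit of large $\beta_1$. If $f,g,H$ are bounded below, locally Lipschitz gradients suffice for a suitably initialized run, with penalties that depend on the starting point.

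**Keywords:** Nonseparable Nonconvex Optimization, Bregman ADMM, Penalty Threshold, Kurdyka–Łojasiewicz Inequality

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)+g(y)+H(x,y)\quad\text{s.t.}\quad Ax+y=b. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g$ and $H$ are continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We write

$$G(x,y)=g(y)+H(x,y),\qquad \Phi(x)=f(x)+G(x,b-Ax).$$

Guo, Han and Wu [2] analyzed the classical ADMM for (1) when $\nabla g$ is Lipschitz; see also [3] [4]. Tan and Guo [5] replaced the quadratic penalty by a Bregman distance in the case $H=0$. For the coupled problem, the paper [1] proposed the iteration

$$\begin{aligned}
x_{k+1}&\in\arg\min_x\Big\{f(x)+H(x,y_k)+\langle\lambda_k,Ax\rangle+\tfrac{\beta_1}{2}\|Ax+y_k-b\|^2\Big\},\\
y_{k+1}&\in\arg\min_y\big\{G(x_{k+1},y)+\langle\lambda_k,y\rangle+\beta_2D_{h_k}(-y,Ax_{k+1}-b)\big\},\\
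\lambda_{k+1}&=\lambda_k+\beta_2\big(\nabla h_k(Ax_{k+1}-b)-\nabla h_k(-y_{k+1})\big),
\end{aligned}\tag{2}$$

with a fixed kernel $h_k=h$.

Theorem 3.1 of [1] states that bounded sequences generated by (2) converge, under a Kurdyka–Łojasiewicz (KL) assumption on a merit function involving $h$. It requires $f$ to be semiconvex and $g$ to be smooth relative to $h$. The kernel must be $C^2$ and $\mu_h$-strongly convex with $L_h$-Lipschitz gradient, and the penalties must satisfy $\beta_1=L_h\beta_2$. These hypotheses force $\nabla g$ to be Lipschitz. The bound on $\beta_2$ grows with the semiconvexity modulus of $f$, and like $L_h^{3/2}$ for fixed $\mu_h$. Even for the Euclidean kernel and $H=0$ it is at least $3L$, where $L$ is the Lipschitz constant of $\nabla g$. The classical bound is $2L$ [1, Remark 3.1].

The closest sharp result is due to Themelis and Patrinos [6], who treat the Euclidean kernel with $\beta_1=\beta_2$ and $H=0$. Douglas–Rachford splitting with two step sizes has been analyzed sharply in convex and monotone settings [7] [8]. Recent nonconvex work treats Bregman proximal terms [9], and two nonsmooth blocks under subtransversality [10]. None of these results covers (2), whose two subproblems measure the constraint violation in different geometries.

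Let $G(x,\cdot)$ have curvature between $\sigma$ and $L$, let $M$ be the Lipschitz constant of $\nabla_yH$ with respect to $Ax$, and let $A$ have full column rank. Below, "convergence" means convergence on every such problem for which $\Phi$ is a level-bounded KL function. No semiconvexity of $f$ is assumed, and the kernels may vary with $k$.

1. **Separable problems.** For $H=0$, convergence holds if $\beta_1>L$ and an explicit number $J$ exceeds $-1$. This is also necessary, except possibly when $J=-1$ and $L_h=\infty$. For $\sigma=-L$ and $L_h=\infty$ the condition reads
$$\beta_2\mu_h>\begin{cases}\beta_1^2/\sqrt{\beta_1^2-L^2},& L<\beta_1<\sqrt2L,\\ 2L,&\beta_1\ge\sqrt2L.\end{cases}\tag{3}$$
Thus the classical constant $2L$ is valid for every strongly convex kernel once $\beta_1\ge\sqrt2L$.

2. **The threshold for $\beta_1$ with coupling.** Let $\sigma=-L$ and $M>0$. Under an explicit side condition, which holds for all large $\beta_2$, convergence holds if and only if
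$$\beta_1>L+M+M\,\frac{\beta_2\mu_h+2L}{\beta_2\mu_h-2M}.$$

3. **The threshold for $\beta_2$ with coupling.** Let $\sigma=-L$. Convergence holds for all large $\beta_1$ if $\beta_2\mu_h>2(L+M)$, and fails for all large $\beta_1$ if $\beta_2\mu_h<2(L+M)$.

Our merit function contains no Bregman distance, which is why the kernel may change freely. Two ideas come from [6]: using a two-point inequality for smooth hypoconvex functions, and building counterexamples on a two-point set. The KL arguments follow [11] [12].

Section 2 collects the tools. Section 3 proves convergence, rates and sharpness, and then treats locally Lipschitz gradients. Section 4 concludes.

## 2. Preliminaries

We write $\partial$ for the limiting subdifferential, $\iota_P$ for the indicator function of a set $P$, and $D_h(y,z)=h(y)-h(z)-\langle\nabla h(z),y-z\rangle$. A function is *level-bounded* if all its sublevel sets are bounded.

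**Definition 2.1.** A triple $(x,y,\lambda)$ is a *critical point* of (1) if
$$Ax+y=b,\qquad -\lambda=\nabla_yG(x,y),\qquad -A^T\lambda-\nabla_xH(x,y)\in\partial f(x).$$
Given the first two relations, the third is equivalent to $0\in\partial\Phi(x)$.

**Definition 2.2.** The function $\Phi$ has the *KL property* at $\bar x$ if there are $\tau_0>0$ and a continuous concave $\varphi:[0,\tau_0)\to\mathbb R_+$, with $\varphi(0)=0$ and continuous derivative $\varphi'>0$ on $(0,\tau_0)$, such that
$$\varphi'(\Phi(x)-\Phi(\bar x))\operatorname{dist}(0,\partial\Phi(x))\ge1\tag{4}$$
for all $x$ near $\bar x$ with $0<\Phi(x)-\Phi(\bar x)<\tau_0$. It has *exponent* $\vartheta\in[0,1)$ at $\bar x$ if $\varphi$ can be taken to be a multiple of $\tau^{1-\vartheta}$. It is a *KL function* if it has the KL property throughout $\operatorname{dom}\partial\Phi$.

Proper lower semicontinuous semialgebraic functions are KL functions [11].

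**Lemma 2.1** ([11, Lemma 6]). Let $\Phi$ be proper and lower semicontinuous. Suppose it is constant on a compact set $\Omega$ and has the KL property at each point of $\Omega$. Then (4) holds with a single $\varphi$ and $\tau_0$ on a neighborhood of $\Omega$.

**Definition 2.3.** A differentiable $\phi:\mathbb R^m\to\mathbb R$ has *curvature in* $[\sigma,L]$ if $\phi-\frac\sigma2\|\cdot\|^2$ is convex and $\phi-\frac L2\|\cdot\|^2$ is concave.

**Lemma 2.2** (see [6] [13]). Let $\phi$ have curvature in $[\sigma,L]$ with $\sigma<L$. Put
$$d=y'-y,\qquad q=\nabla\phi(y')-\nabla\phi(y),\qquad S=\langle q-\sigma d,Ld-q\rangle.$$
Then $S\ge0$ and
$$\phi(y')-\phi(y)-\langle\nabla\phi(y),d\rangle\le\tfrac12\langle q,d\rangle+\frac{S}{2(L-\sigma)}.\tag{5}$$

*Proof.* For $\hat\phi=\phi-\frac\sigma2\|\cdot\|^2$, Theorem 2.1.5 of [13] gives
$$\hat\phi(y)\ge\hat\phi(y')-\langle\nabla\hat\phi(y'),d\rangle+\frac{\|q-\sigma d\|^2}{2(L-\sigma)}.$$
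This rearranges to (5). Adding (5) to its copy with $y$ and $y'$ exchanged gives $S\ge0$. ∎

The inequality $S\ge0$ is equivalent to $\|q-\frac{L+\sigma}2d\|\le\frac{L-\sigma}2\|d\|$, and the equality cases correspond.

Now let $\sigma<L<\beta$, $\beta>0$, $c_1\ge0$ and $c_0\ge c_1+1$. Put
$$a_-=\frac{\sigma}{\beta-\sigma},\qquad a_+=\frac{L}{\beta-L}.$$
Let $\mathcal C\subset\mathbb C$ be the circle with diameter $[a_-,a_+]$, and define
$$J=\min_{q\in\mathcal C}\ \{c_0\operatorname{Re}q-c_1|q|\}.\tag{6}$$
Explicitly,
$$J=\begin{cases}\dfrac{c_0a_-a_+}{a_-+a_+}-\dfrac{c_1^2(a_-+a_+)}{4c_0},&\text{if }c_1(a_-+a_+)>2c_0|a_-|,\\[2mm] c_0a_--c_1|a_-|,&\text{otherwise.}\end{cases}\tag{7}$$

To see this, suppose first that $a_-+a_+\le0$. Then $q=a_-$ both minimizes $\operatorname{Re}q$ and maximizes $|q|$. Otherwise, use the equation $|q|^2=(a_-+a_+)\operatorname{Re}q-a_-a_+$ of $\mathcal C$. It turns the objective into a convex quadratic in $|q|\in[|a_-|,a_+]$, with vertex at $c_1(a_-+a_+)/(2c_0)<a_+$.

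The same expression occurs in Strang's eigenvalue bounds for Jordan products of symmetric matrices [14]. The next lemma shows that the last term of (5) can be absorbed without lowering this bound.

**Lemma 2.3.** Let $d,q\in\mathbb R^m$ satisfy $S=\langle q-\sigma d,Ld-q\rangle\ge0$, and put $\xi=\beta d-q$. Then
$$c_0\langle\xi,q\rangle-c_1\|\xi\|\|q\|-\frac{\beta S}{L-\sigma}\ge J\|\xi\|^2.\tag{8}$$

*Proof.* Since $S\ge0$, we have $\|\xi\|\ge(\beta-L)\|d\|$. If $\xi=0$, then $d=q=0$. So we may assume $\|\xi\|=1$.

The identities $q-a_-\xi=\frac{\beta}{\beta-\sigma}(q-\sigma d)$ and $a_+\xi-q=\frac\beta{\beta-L}(Ld-q)$ give
$$\frac{\beta S}{L-\sigma}=\frac{S_1}{a_+-a_-},\qquad S_1=(a_-+a_+)\tau-\nu^2-a_-a_+,\tag{9}$$
where $\tau=\langle\xi,q\rangle$ and $\nu=\|q\|$.

For fixed $\nu$, the left side of (8) is affine in $\tau$ on the compact interval $\{\tau:|\tau|\le\nu,\ S_1\ge0\}$. It suffices to check the endpoints, where $S_1=0$ or $|\tau|=\nu$.

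If $S_1=0$, then $\tau+i\sqrt{\nu^2-\tau^2}\in\mathcal C$, and (8) follows from (6).

If $|\tau|=\nu$, then $S_1=(\tau-a_-)(a_+-\tau)$. Hence $\tau\in[a_-,a_+]$ and $S_1/(a_+-a_-)\le\tau-a_-$. The left side of (8) is therefore at least $c_0\tau-c_1|\tau|-(\tau-a_-)$. This is nondecreasing in $\tau$ because $c_0-c_1\ge1$, so it is at least $c_0a_--c_1|a_-|\ge J$. ∎

## 3. Convergence Analysis

Let $w_k=(x_k,y_k,\lambda_k)$ be any sequence generated by (2). Put
$$u_k=b-Ax_k,\qquad r_k=u_k-y_k,\qquad p_k=-\lambda_k,\qquad\beta=\beta_1.$$
The optimality conditions and the multiplier update give
$$\begin{aligned}
&A^T\big(p_k+\beta(u_{k+1}-y_k)\big)-\nabla_xH(x_{k+1},y_k)\in\partial f(x_{k+1}),\\
&p_{k+1}=\nabla_yG(x_{k+1},y_{k+1}),\\
&p_{k+1}-p_k=\beta_2\big(\nabla h_k(-y_{k+1})-\nabla h_k(-u_{k+1})\big).
\end{aligned}\tag{10}$$

**Assumption 3.1.**

1) $f$ is proper and lower semicontinuous, $g$ and $H$ are $C^1$, and $A$ has full column rank.

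2) There are $\sigma<L$ such that $G(x,\cdot)$ has curvature in $[\sigma,L]$ for every $x$.

3) There is $M\ge0$ with $\|\nabla_yH(x,y)-\nabla_yH(x',y)\|\le M\|A(x-x')\|$ for all $x,x',y$.

4) Each $h_k:\mathbb R^m\to\mathbb R$ is differentiable and $\mu_h$-strongly convex, with $L_h$-Lipschitz gradient. Here $0<\mu_h\le L_h\le\infty$, and $L_h=\infty$ means that no Lipschitz condition is imposed.

Set $\gamma=\beta_2\mu_h$ and $\Gamma=\beta_2L_h$. For $\beta>L$, let $J$ be given by (7) with
$$c_0=1+\beta\Big(\frac1\gamma+\frac1\Gamma\Big),\qquad c_1=\beta\Big(\frac1\gamma-\frac1\Gamma\Big).$$
For the coupled case we also use
$$\rho=\frac{L+M}{\gamma-L-M},\qquad\chi=\frac{\gamma+2L}{\gamma-2M},\qquad\beta^*=L+M+M\chi,$$
$$t=\frac{M\chi}{L+M},\qquad\theta=\chi+t(\chi-1),\qquad N=\frac{4M\chi t}{\theta+1}-L\Big(\theta-\frac{1+2t}\theta\Big).$$

**Assumption 3.2.** At least one of the following holds.

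- **(P1)** $\beta>L$, $J>-1$ and $M\le M_0$. Here $M_0>0$ depends only on $\sigma,L,\beta,\gamma,\Gamma$ and is obtained in the proof of Lemma 3.1. In particular, $M=0$ is allowed.
- **(P2)** $\sigma=-L$, $\gamma>2(L+M)$ and $\beta(1-\rho^2)>L(1+\rho^2)+2M(1+\rho)$.
- **(P3)** $\sigma=-L$, $M>0$, $\gamma>2(L+M)$, $N>0$ and $\beta>\beta^*$.

Assumptions 3.1 and 3.2 are in force through Theorem 3.2. We work with the ordinary augmented Lagrangian
$$\mathcal L(x,y,\lambda)=f(x)+G(x,y)+\langle\lambda,Ax+y-b\rangle+\tfrac\beta2\|Ax+y-b\|^2,$$
and put $\varepsilon_k=\|y_k-y_{k-1}\|+\|r_k\|$.

**Lemma 3.1.** There are $c\ge0$ and $\delta>0$, depending only on $\sigma,L,M,\beta,\gamma,\Gamma$, such that $V_k=\mathcal L(w_k)+c\|r_k\|^2$ satisfies
$$V_{k+1}\le V_k-\delta\varepsilon_{k+1}^2\tag{11}$$
whenever $p_k=\nabla_yG(x_k,y_k)$. In particular, (11) holds for all $k\ge1$.

*Proof.* Put
$$d=y_{k+1}-y_k,\qquad r=r_{k+1},\qquad s=d+r,\qquad z=s+r.$$
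Then $\langle d,z\rangle=\|s\|^2-\|r\|^2$ and $u_{k+1}-u_k=s-r_k$. Split $p_{k+1}-p_k=q+e$, where
$$q=\nabla_yG(x_{k+1},y_{k+1})-\nabla_yG(x_{k+1},y_k),\qquad e=\nabla_yG(x_{k+1},y_k)-p_k.$$
Parts 3) and 4) of Assumption 3.1 give
$$\|e\|\le M(\|s\|+\|r_k\|),\qquad\langle q+e,r\rangle\ge\gamma\|r\|^2.\tag{12}$$

Let $E=\mathcal L(w_{k+1})-\mathcal L(w_k)$. The $x$-step gives $\mathcal L(x_{k+1},y_k,\lambda_k)\le\mathcal L(w_k)$, so
$$E\le G(x_{k+1},y_{k+1})-G(x_{k+1},y_k)+\langle p_{k+1},r\rangle-\langle p_k,s\rangle-\tfrac\beta2\langle d,z\rangle.$$
Apply (5) to $G(x_{k+1},\cdot)$, whose gradient at $y_k$ is $p_k+e$. With $S=\langle q-\sigma d,Ld-q\rangle\ge0$, we obtain
$$2E\le\langle q-\beta d,z\rangle+\frac S{L-\sigma}+2\langle e,s\rangle.\tag{13}$$

*Case (P1).* We have
$$\Big\langle\frac{q+e}\gamma-r,\ r-\frac{q+e}\Gamma\Big\rangle\ge0.$$
For $\gamma<\Gamma<\infty$ this is Lemma 2.2 applied to $\beta_2h_k$. For $\Gamma=\infty$ it is (12), and for $\Gamma=\gamma$ both factors vanish. Equivalently,
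$$\|2\beta r-(c_0-1)(q+e)\|\le c_1\|q+e\|.$$

Let $\xi=\beta d-q$. Since $\beta z=\xi+q+2\beta r$ and $c_0-1+c_1=2\beta/\gamma$,
$$\beta\langle\xi,z\rangle\ge\|\xi\|^2+c_0\langle\xi,q\rangle-c_1\|\xi\|\|q\|-\frac{2\beta}\gamma\|\xi\|\|e\|.$$
Lemma 2.3 and (13) now yield
$$2E\le-\frac{1+J}\beta\|\xi\|^2+\frac2\gamma\|\xi\|\|e\|+2\|e\|\|s\|.\tag{14}$$

Here $(\beta-L)\|d\|\le\|\xi\|\le(\beta-\sigma)\|d\|$ and $\|q\|\le\max\{|\sigma|,|L|\}\|d\|$. By (12),
$$\gamma\|r\|\le\|q\|+M(\|d\|+\|r\|+\|r_k\|).$$
Hence, for $M\le\min\{1,\gamma/2\}$, there is $C>0$ independent of $M$ such that
$$\|r\|^2\le C(\|d\|^2+M^2\|r_k\|^2),\qquad E\le-\delta_0\|d\|^2+CM(\|d\|^2+\|r_k\|^2),$$
where $\delta_0=(1+J)(\beta-L)^2/(2\beta)>0$. With $c=\delta_0/(4C)$ we get
$$V_{k+1}-V_k\le-\Big(\frac{\delta_0}2-CM\Big)\|d\|^2-c\|r\|^2-\Big(c-CM-\frac{\delta_0M^2}2\Big)\|r_k\|^2.$$
Choose $M_0\in(0,\min\{1,\gamma/2\}]$ so that both brackets are positive for $M\le M_0$. This proves (11).

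*Estimates common to (P2) and (P3).* Write $X\preceq Y$ if $X\le Y+c'(\|r_k\|^2-\|r\|^2)$ for some constant $c'\ge0$ depending only on the parameters. For example, $\|r_k\|^2\preceq\|r\|^2$.

By (12) and $\|q\|\le L(\|s\|+\|r\|)$,
$$(\gamma-L)\|r\|\le(\gamma-L-M)\rho\|s\|+M\|r_k\|.$$
Convexity of the square gives $(\gamma-L)\|r\|^2\le(\gamma-L-M)\rho^2\|s\|^2+M\|r_k\|^2$. Therefore
$$\|r\|^2\preceq\rho^2\|s\|^2,\qquad\text{where }\rho<1.\tag{15}$$
It thus suffices to prove $E\preceq-\delta_1\|s\|^2$ for some $\delta_1>0$. Indeed, (15) then gives $E\preceq-\frac{\delta_1}2(\|s\|^2+\|r\|^2)$, which implies (11).

In both cases $S=L^2\|d\|^2-\|q\|^2$. Let $t'\ge0$, $\theta'\ge1$ and $v=z+2t'r$, so that $d+v=2(s+t'r)$. In (13), replace $S$ by $\theta'S$ and add $2t'(\langle q+e,r\rangle-\gamma\|r\|^2)\ge0$. Since $\langle q,v\rangle-\frac{\theta'}{2L}\|q\|^2\le\frac L{2\theta'}\|v\|^2$, we find
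$$2E\le\frac L{2\theta'}\|v\|^2+\frac{L\theta'}2\|d\|^2+M(\|s\|+\|r_k\|)\|d+v\|-\beta\langle d,z\rangle-2t'\gamma\|r\|^2.\tag{16}$$

*Case (P2).* Take $t'=0$ and $\theta'=1$, and use $2\|s\|\|r_k\|\le\rho\|s\|^2+\|r_k\|^2/\rho$. Then (16) and (15) give
$$\begin{aligned}2E&\preceq(L+2M+M\rho-\beta)\|s\|^2+(L+\beta+M/\rho)\|r\|^2\\
&\preceq\big[L(1+\rho^2)+2M(1+\rho)-\beta(1-\rho^2)\big]\|s\|^2.\end{aligned}$$
The bracket is negative by assumption.

*Case (P3).* Take $t'=t$ and $\theta'=\theta$, noting that $\theta>\chi>1$. Young's inequality gives
$$\|s\|\|d+v\|\le\frac{\theta+1}{\chi+1}\|s\|^2+\frac{\chi+1}{4(\theta+1)}\|d+v\|^2.$$
The same bound holds with $r_k$ and $\chi-1$ in place of $s$ and $\chi+1$. Hence $2E\preceq\mathcal Q-(\beta-\beta^*)\langle d,z\rangle$, where
$$\begin{aligned}\mathcal Q={}&\frac L{2\theta}\|v\|^2+\frac{L\theta}2\|d\|^2+M(\theta+1)\Big(\frac{\|s\|^2}{\chi+1}+\frac{\|r\|^2}{\chi-1}\Big)\\
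&+\frac{M\chi}{2(\theta+1)}\|d+v\|^2-\beta^*\langle d,z\rangle-2t\gamma\|r\|^2.\end{aligned}$$

We claim that $\mathcal Q$ is a negative multiple of a square. Put $\hat z=z-\chi d$. Then
$$2s=(\chi+1)d+\hat z,\qquad2r=(\chi-1)d+\hat z,\qquad v=\theta d+(1+t)\hat z.$$
Expand $\mathcal Q$ in $d$ and $\hat z$, using $\gamma(\chi-1)=2(L+M\chi)$. The coefficient of $\|d\|^2$ is
$$L\theta+M\chi(\theta+1)-\beta^*\chi-t(\chi-1)(L+M\chi)=\chi(L+M+M\chi-\beta^*)=0.$$
The coefficient of $\langle d,\hat z\rangle$ is
$$(1+t)(L+M\chi)+M(\theta+1)-\beta^*-2t(L+M\chi)=M\chi-t(L+M)=0.$$
So $\mathcal Q$ is a multiple of $\|\hat z\|^2$.

To find the multiple, expand in $s$ and $r$, using $d=s-r$, $v=s+(1+2t)r$ and $\hat z=(1-\chi)s+(1+\chi)r$. The coefficient of $\langle s,r\rangle$ is $N$ in $\mathcal Q$ and $-2(\chi^2-1)$ in $\|\hat z\|^2$. Consequently
$$\mathcal Q=-\frac N{2(\chi^2-1)}\|\hat z\|^2.$$

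Choose $\beta'\in(\beta^*,\beta]$ close to $\beta^*$. Then
$$\mathcal Q-(\beta'-\beta^*)\langle d,z\rangle=\mathcal Q-(\beta'-\beta^*)\big(\chi\|d\|^2+\langle d,\hat z\rangle\big)$$
is negative definite in $(d,\hat z)$, so it is at most $-2\delta_1\|s\|^2$ for some $\delta_1>0$. By (15), the remaining term satisfies $-(\beta-\beta')(\|s\|^2-\|r\|^2)\preceq0$. This completes the proof. ∎

**Remark 3.1.** Formula (7) gives the following forms of the condition $J>-1$.

1) If $\mu_h=L_h$, it reads $\gamma>-2\sigma$. For $\beta=\gamma$, (P1) recovers the sharp bound $\beta>\max\{L,-2\sigma\}$ of [6].

2) If $\sigma=0$ and $L_h=\infty$, it reads $4\gamma(\gamma+\beta)(\beta-L)>L\beta^2$. So for convex $g$ the threshold for $\gamma$ tends to $L/4$ as $\beta\to\infty$, whereas it is zero for the Euclidean kernel.

3) If $\sigma=-L$ and $L_h=\infty$, it is (3). To check this, scale to $L=1$ and put
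$$T_1=\frac{\beta(2-\beta)}{\beta-1},\qquad T_2=\frac{\beta^2}{\sqrt{\beta^2-1}}.$$
The first branch of (7) applies when $\gamma<T_1$, and there $J>-1$ means $\gamma>T_2$. On the second branch it means $\gamma>2$. Finally, $2<T_2<T_1$ for $\beta<\sqrt2$, and $T_1\le2\le T_2$ otherwise.

4) Let $\sigma=-L$ and $\beta_1=L_h\beta_2$, as in [1]. Then $\beta>L$ and $J>-1$ hold exactly when $\gamma>2L$, whatever the ratio $L_h/\mu_h$. Sufficiency follows from 3), because $\beta\ge\gamma$ and $J$ is nondecreasing in $1/\Gamma$. Necessity follows from $J\le c_0a_--c_1|a_-|$.

**Remark 3.2.** For $\sigma=-L$, the simple rule
$$\min\{\beta_1,\beta_2\mu_h\}\ge4(L+M)\tag{17}$$
gives $\rho\le1/3$ and implies (P2). For $M>0$, the side condition $N>0$ in (P3) holds for all large $\gamma$, because $N\to2M$ as $\gamma\to\infty$.

For $k\ge2$ define
$$\eta_k=(\varepsilon_k^2+\varepsilon_{k-1}^2)^{1/2},\qquad U_k=V_k+\tfrac\delta3(2\varepsilon_k^2+\varepsilon_{k-1}^2).$$
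From now on, $C$ denotes positive constants independent of $k$.

**Lemma 3.2.** For $k\ge2$,
$$U_k-U_{k+1}\ge\tfrac\delta3\eta_k^2,\qquad0\le U_k-\Phi(x_k)\le C\eta_k^2.\tag{18}$$
If $\Phi$ is level-bounded, then $\{x_k\}$ is bounded. If $\{x_k\}$ is bounded, then $\sum_k\eta_k^2<\infty$, and $U_k$ and $\Phi(x_k)$ have a common finite limit $U^*$.

*Proof.* The first inequality follows from (11). Since $p_k=\nabla_yG(x_k,y_k)$, the curvature bounds give
$$\frac{\beta-L}2\|r_k\|^2\le\mathcal L(w_k)-\Phi(x_k)\le\frac{\beta-\sigma}2\|r_k\|^2.\tag{19}$$
Each of (P1)–(P3) implies $\beta>L$, so the rest of (18) follows. In particular $\Phi(x_k)\le U_2$, which gives the boundedness claim.

A proper lower semicontinuous function is bounded below on bounded sets. So if $\{x_k\}$ is bounded, then $U_k$ is bounded below, and summing (18) proves the last claim. ∎

**Lemma 3.3.** For $k\ge1$,
$$\operatorname{dist}(0,\partial\Phi(x_{k+1}))+\|w_{k+1}-w_k\|\le C\eta_{k+1}.$$

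*Proof.* We use the notation of Lemma 3.1. By (10), the set $\partial\Phi(x_{k+1})$ contains
$$\nabla_xH(x_{k+1},u_{k+1})-\nabla_xH(x_{k+1},y_k)+A^T\big(p_k+\beta s-\nabla_yG(x_{k+1},u_{k+1})\big).$$
Integrating Assumption 3.1 3) along a segment gives
$$|H(x,y)-H(x,y')-H(x',y)+H(x',y')|\le M\|A\|\|x-x'\|\|y-y'\|.$$
Hence $\nabla_xH(x,\cdot)$ is $M\|A\|$-Lipschitz. The subgradient above therefore has norm at most $C(\|s\|+\|e\|)\le C\eta_{k+1}$.

The bound on $w_{k+1}-w_k$ follows from $A(x_{k+1}-x_k)=r_k-s$, the injectivity of $A$, and $p_{k+1}-p_k=q+e$. ∎

**Lemma 3.4.** Let $\{x_k\}$ be bounded, and let $\Omega$ be its set of cluster points. Then $\Omega$ is nonempty and compact, and $\operatorname{dist}(x_k,\Omega)\to0$. Every $x^*\in\Omega$ satisfies $\Phi(x^*)=U^*$ and $0\in\partial\Phi(x^*)$.

*Proof.* The first claims hold for any bounded sequence. Since $r_k\to0$, the sequences $\{y_k\}$ and $\{p_k\}$ are also bounded.

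Let $x_{k_j}\to x^*$. Comparing $x_{k_j}$ with $x^*$ in the $x$-subproblem gives $\limsup_jf(x_{k_j})\le f(x^*)$. By lower semicontinuity, $\Phi(x_{k_j})\to\Phi(x^*)$, so $\Phi(x^*)=U^*$. Lemma 3.3 and the closedness of the limiting subdifferential give $0\in\partial\Phi(x^*)$. ∎

**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold, and let $\Phi$ be a KL function. Suppose that $\Phi$ is level-bounded, or merely that $\{x_k\}$ is bounded. Then
$$\sum_k\|w_{k+1}-w_k\|<\infty,$$
and $w_k$ converges to a critical point $w^*=(x^*,y^*,\lambda^*)$ of (1).

*Proof.* Put $\Delta_k=U_k-U^*\ge0$. If $\Delta_k=0$ for some $k$, then $\eta_j=0$ for all $j\ge k$.

Otherwise, let $\varphi$ be given by Lemma 2.1 on $\Omega$, and let $C$ be valid in both (18) and Lemma 3.3. For large $k$ there are two possibilities.

- If $\Phi(x_k)-U^*\ge\Delta_k/2$, then (4) and the monotonicity of $\varphi'$ give $C\varphi'(\Delta_k/2)\eta_k\ge1$.
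- If not, then $\Delta_k/2<U_k-\Phi(x_k)\le C\eta_k^2$.

In either case, the increasing concave function $\psi(\tau)=2C\varphi(\tau/2)+2\sqrt{2C\tau}$ satisfies $\psi'(\Delta_k)\eta_k\ge1$. Therefore
$$\psi(\Delta_k)-\psi(\Delta_{k+1})\ge\psi'(\Delta_k)(\Delta_k-\Delta_{k+1})\ge\tfrac\delta3\eta_k.\tag{20}$$

So $\sum_k\eta_k<\infty$, and Lemma 3.3 gives finite length. The limit is critical by $r_k\to0$, (10) and Lemma 3.4. ∎

**Theorem 3.2.** In Theorem 3.1, suppose that $\Phi$ has exponent $\vartheta$ at $x^*$.

1) If $\vartheta\le\frac12$, then $\|w_k-w^*\|=O(\tau^k)$ for some $\tau\in(0,1)$.

2) If $\vartheta>\frac12$, then $\|w_k-w^*\|=O\big(k^{-(1-\vartheta)/(2\vartheta-1)}\big)$.

*Proof.* We may assume that all $\Delta_k$ are positive. We may also assume $\vartheta\ge\frac12$, since an exponent can always be increased.

Near $0$ we then have $\psi'(\tau)\le C\tau^{-\vartheta}$. From $\psi'(\Delta_k)\eta_k\ge1$, (18) and (20), we obtain for large $k$
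$$\Delta_k^{2\vartheta}\le C(\Delta_k-\Delta_{k+1}),\qquad\|w_k-w^*\|\le C\Delta_k^{1-\vartheta}.$$
If $\vartheta=\frac12$, then $\Delta_k$ decays geometrically. If $\vartheta>\frac12$, convexity gives $\Delta_{k+1}^{1-2\vartheta}-\Delta_k^{1-2\vartheta}\ge(2\vartheta-1)/C$, so $\Delta_k=O(k^{-1/(2\vartheta-1)})$. ∎

We turn to sharpness. If $\gamma\le-\sigma$, the $y$-subproblem can be unbounded below, so the method need not even be defined. Part 1) below therefore assumes $\gamma>-\sigma$.

**Theorem 3.3.** Fix the constants of Assumption 3.1, and suppose that one of the following holds.

1) $\gamma>-\sigma$, and either $\beta\le L$, or $\beta>L$ and $J\le-1$. If $L_h=\infty$, the last inequality is required to be strict.

2) $L>0$, $\gamma>2M$ and $\beta\le\beta^*$.

3) $\sigma=-L$, $\gamma<2(L+M)$, and $\beta$ is sufficiently large in terms of $L,M,\gamma$.

Then there is a problem with $n=m\le2$, satisfying Assumption 3.1, for which (2) generates a nonconstant periodic sequence. The kernel is fixed and quadratic, $g$ and $H$ are quadratic, and $f$ is semiconvex and semialgebraic with compact domain. In particular, $\Phi$ is a level-bounded KL function. In case 1), $H=0$.

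*Proof.* Take $A=-I$, $b=0$ and
$$g(y)=\tfrac12\langle By,y\rangle,\qquad H(x,y)=\kappa\langle x,y\rangle,$$
$$\beta_2h(y)=\tfrac12\langle K^{-1}y,y\rangle,\qquad f=\iota_{\operatorname{conv}P}-\beta\|\cdot\|^2.$$
Here $B$ and $K$ are symmetric, $B+K^{-1}$ is positive definite, and $P$ is a finite set of vectors of equal norm.

The $x$-subproblem is strictly concave on $\operatorname{conv}P$. So (2) is equivalent to
$$\begin{aligned}&x_{k+1}\in\arg\max_{x\in P}\langle(\beta-\kappa)y_k-p_k,x\rangle,\\
&p_{k+1}=By_{k+1}+\kappa x_{k+1},\qquad x_{k+1}-y_{k+1}=K(p_{k+1}-p_k).\end{aligned}\tag{21}$$

*Case 1).* Let $\kappa=0$. Suppose that $d\ne0$, $q=Bd$ and $z=d+2Kq$ satisfy
$$\langle\beta d-q,z\rangle\le0.\tag{22}$$
Then $(x_k,y_k,p_k)=(-1)^k(z,d,q)$ solves (21) with $P=\{\pm z\}$.

If $\beta\le L$, then (22) holds with $d=1$, $B=L$ and $K=1/\gamma$.

Now let $\beta>L$. Since $J$ is continuous in $1/\Gamma$, we may assume $\Gamma<\infty$. In $\mathbb R^2=\mathbb C$, let $q$ attain the minimum in (6), and put $\xi=(1,0)$ and $d=(\xi+q)/\beta$. Then $d\ne0$, because $a_->-1$.

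By (9) we have $S=0$, so $\|q-\frac{L+\sigma}2d\|=\frac{L-\sigma}2\|d\|$. Any two vectors of equal norm are related by a symmetric orthogonal matrix. Hence there are such matrices $R$ and $R'$ with
$$q=\Big(\frac{L+\sigma}2I+\frac{L-\sigma}2R\Big)d,\qquad R'q=-\|q\|\xi.$$
Let $B$ be the matrix in parentheses, and define $K$ by $I+2\beta K=c_0I+c_1R'$. The eigenvalues of $B$ lie in $\{\sigma,L\}$, and those of $K^{-1}$ lie in $\{\gamma,\Gamma\}$. Finally,
$$\beta\langle\xi,z\rangle=1+c_0\langle\xi,q\rangle-c_1\|q\|=1+J\le0,$$
which is (22).

*Case 2).* In dimension one, take $B=L$, $\kappa=M$, $K=1/\gamma$ and $P=\{\pm\chi\}$. Put
$$(x_k,y_k,p_k)=(-1)^k(\chi,\,1,\,L+M\chi).$$
The equations in (21) hold because $\gamma(\chi-1)=2(L+M\chi)$. The maximization holds because $(\beta-M)y_k-p_k=(-1)^k(\beta-\beta^*)$.

*Case 3).* Choose $L'\in[0,L]$ and $M'\in[0,M]$ with $\gamma/2<L'+M'<\gamma$. In $\mathbb C$, take $B=-L'I$, $\kappa=-M'$ and $K=I/\gamma$. For an integer $\ell$, let $\alpha=2\pi/\ell$ and $\zeta=\exp(i\alpha)$, and put
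$$a=\frac{\gamma-L'(1-\bar\zeta)}{\gamma+M'(1-\bar\zeta)},\qquad(x_k,y_k,p_k)=\zeta^k(a,\,1,\,-L'-M'a).$$
This sequence satisfies the two equations in (21). Let $P=\{a\zeta^j:0\le j<\ell\}$.

As $\ell\to\infty$,
$$\arg(a\zeta)=\Big(1-\frac{L'+M'}\gamma\Big)\alpha+O(\alpha^2).$$
Fix $\ell$ so large that this angle lies in $(0,\alpha/2)$.

The maximization in (21) selects the point of $P$ nearest in angle to $(\beta+M'+L'+M'a)\zeta^k$. The argument of the first factor tends to $0$ as $\beta\to\infty$. So for large $\beta$ the selected point is $a\zeta^{k+1}$, as required. ∎

Theorems 3.1 and 3.3 together prove the three statements in the Introduction. Our last result removes all global Lipschitz conditions.

**Corollary 3.1.** Let parts 1) and 4) of Assumption 3.1 hold, with $L_h=\infty$ allowed. Suppose that $\nabla g$ and $\nabla H$ are locally Lipschitz, that $f,g,H$ are bounded below, and that $\Phi$ is a level-bounded KL function. Start from
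$$x_0\in\operatorname{dom}f,\qquad y_0=b-Ax_0,\qquad\lambda_0=-\nabla_yG(x_0,y_0).$$
Then there is $\bar\beta$, depending on the problem and $x_0$ but not on the kernels, such that the conclusion of Theorem 3.1 holds whenever $\min\{\beta_1,\beta_2\mu_h\}\ge\bar\beta$.

*Proof.* Let $\beta,\gamma\ge1$. Both subproblems are coercive and lower semicontinuous, hence solvable. We show by induction that
$$V_k\le\Phi(x_0),\qquad\Phi(x_k)\le\Phi(x_0),\qquad\|r_k\|\le1.\tag{23}$$
This holds for $k=0$, because $r_0=0$.

Whatever the constant $c\ge0$ in $V_k$, (23) bounds $x_k,y_k,p_k$ and gives $\mathcal L(w_k)\le\Phi(x_0)$. In the notation of Lemma 3.1, the $x$-step yields
$$f(x_{k+1})+G(x_{k+1},y_k)+\langle p_k,s\rangle+\tfrac12\|s\|^2\le\Phi(x_0).$$
This bounds $s$, and hence $x_{k+1}$. Comparing $y_{k+1}$ with $u_{k+1}$ in the $y$-step yields
$$G(x_{k+1},y_{k+1})+\langle p_k,r\rangle+\tfrac12\|r\|^2\le G(x_{k+1},u_{k+1}),$$
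which bounds $r$. Thus all points $(x_i,y_j)$ and $(x_i,u_j)$ with $i,j\in\{k,k+1\}$ lie in an open ball that does not depend on $k$, the penalties or the kernels.

Multiply $G$ by a smooth compactly supported function equal to $1$ on this ball. The product satisfies parts 2) and 3) of Assumption 3.1 with $-\sigma=L=M=\Lambda$, for some $\Lambda>0$. Put
$$\bar\beta=\max\{1,\ 8\Lambda,\ \Lambda+2(\Phi(x_0)-\inf\Phi)\}.$$
Then (17) holds for the product.

Since the product agrees with $G$ on the ball, (11) holds at this step and (19) holds at index $k+1$. They give
$$\Phi(x_{k+1})+\frac{\beta-\Lambda}2\|r_{k+1}\|^2\le V_{k+1}\le\Phi(x_0),$$
which proves (23) for $k+1$. The whole sequence therefore stays in the ball, and the proofs of Lemmas 3.2–3.4 and Theorem 3.1 apply. ∎

**Remark 3.3.** The number $\bar\beta$ cannot be determined by the kernel and a relative smoothness constant alone. Take $A=-1$, $b=0$, $H=0$ and $g(y)=h(y)=y^4/4+y^2/2$. Given any $\beta_1,\beta_2>0$, choose $d>0$ with $h'(d)>\beta_1d$, and then $z>d$ with $\beta_2(h'(z)-h'(d))=2h'(d)$. For $f=\iota_{[-z,z]}-\beta_1|\cdot|^2$, iteration (2) has the cycle $(x_k,y_k,p_k)=(-1)^k(z,d,h'(d))$.

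## 4. Conclusions

Under Assumptions 3.1 and 3.2, iteration (2) converges whenever $\Phi$ is a level-bounded KL function. It needs no semiconvexity of $f$, no Lipschitz gradient of the kernel and no fixed ratio of the penalties, and the kernel may change at every step. For separable problems the penalty region is sharp, and two-dimensional examples with quadratic $g$ and $h$ already determine it. For coupled problems, the threshold for $\beta_1$ is sharp under the side conditions of (P3), and the threshold for $\beta_2$ is sharp in the limit of large $\beta_1$.

Two questions remain open. We have not found the exact region for coupled problems when both penalties are moderate. Also, our sharpness statements place no bound on the semiconvexity modulus of $f$. When that modulus is small, smaller penalties can suffice, and with coupling the bound of [1] can then be lower than ours by a constant factor.
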